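# In High-Dimensional Regression, Relaxing Bayesian Ignorability Has an Exact Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian ignorability makes the outcome and treatment models independent a priori, and in high dimensions it acts as an informative prior. We determine how much information it supplies. In causal ridge regression with $N$ observations and $P\approx rN$ confounders, $r>1$, we fix the two marginal priors and allow any joint prior under which the coefficient vectors have mutual information at most $k$. For $1\le k\le N$, the best attainable error for the treatment effect is $(k^{1-\alpha}/N)^{1/2}$, up to factors $N^{o(1)}$. Thus $k$ nats of prior dependence divide the effective sample size by $k^{1-\alpha}$. The exponent $\alpha$ is a Brownian escape probability determined by $r$ and the limiting spectrum of the covariates. One estimator attains the rate for all $k$, but valid intervals must pay the full price even when ignorability is true. The lower bound comes from a reduction of the regression to $N$ independent bivariate normal observations, which identifies the part of the prior dependence that the data can see.

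## 1 Introduction

A Bayesian analysis of an observational study usually gives independent priors to the parameters of the outcome and treatment models. Together with unconfoundedness, this is the ignorability condition of Rubin (1976). Robins and Ritov (1997) showed that it can ruin frequentist performance in high dimensions. Linero (2021) gave a Bayesian explanation: independence forces the prior on the selection bias to concentrate at zero. In ridge regression, this dogmatism can be removed by letting the outcome coefficients $\beta$ have a component along the treatment coefficients $\phi$. Related corrections are given by Hahn et al. (2018) and DiTraglia and Liu (2025).

Each correction replaces independence with one specified form of dependence. An analyst who doubts independence, however, will rarely know the form of the dependence. We therefore ask what can be learned when the marginal priors are correct and only the *amount* of dependence is bounded. There are three main findings.

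1. Allowing $k$ nats of mutual information between $\beta$ and $\phi$ changes the optimal error from $N^{-1/2}$ to $(k^{1-\alpha}/N)^{1/2}$. We identify $\alpha$ for each covariate spectrum in a broad class.
2. The data see the dependence only through a smoothing of it across the spectrum. Dependence that this smoothing turns into a constant cannot be told apart from a treatment effect. When $\alpha<1$, no correction to the prior gives root-$N$ intervals that remain valid under $N^s$ nats of dependence, however small $s>0$ is.
3. A convex program built on the path of ridge regressions attains the optimal rate. It needs to know only the support of the spectrum.

Classes of priors with fixed marginals go back to Lavine et al. (1991). The closest work on rates concerns dense regression with fixed coefficients. With known covariance, quadratic functionals can be estimated at the root-$N$ rate when $P\asymp N$ (Dicker, 2014). With unknown covariance, Verzelen and Gassiat (2018) and Kong and Valiant (2018) study when explained variance can be estimated consistently, and Lu (2026) studies linear functionals. The preprint arXiv:2612.26386 treats functionals of the coefficients under a Haar-distributed eigenbasis, and rules out a uniform parametric rate for their second moment over $\mathrm I/2\preceq\Sigma\preceq \mathrm I$.

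Those lower bounds take a worst case over covariances and coefficients. Here the eigenvalues are fixed and known, each coefficient vector is exactly an isotropic Gaussian, and the exponents in the two bounds match for every $k$ and every admissible spectrum.

*Remark 1.* The main external input is the theorem of Lin and Pan (2024) on overlaps of sample eigenvectors. It is stated in Section S.2 and is not needed for the upper bound.

### 1.1 Notation

We write $\boldsymbol X$ for the $N\times P$ design, $\boldsymbol A$ and $\boldsymbol Y$ for the treatment and outcome vectors, and $S=\boldsymbol X\boldsymbol X^\top/N$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $|J|$ is the length of an interval, and $\mathbb C_+$ is the open upper half-plane. Constants $c,C>0$ do not depend on $N$ or $k$ and may change between lines.

### 1.2 The Ridge Regression Problem

For $i=1,\dots,N$ let
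$$A_i=X_i^\top\phi+\nu_i,\qquad Y_i=\gamma A_i+X_i^\top\beta+\sigma\epsilon_i,\qquad \beta=\sigma b,$$
where the $\nu_i$ and $\epsilon_i$ are independent standard normal variables, independent of $\boldsymbol X$. The target is $\gamma$. We use a quantitative version of the high-dimensional asymptotics (HDA) of Linero (2021).

- **HDA.1** The $X_i$ are iid $\operatorname{Normal}(0,\Sigma)$, and $P/N\to r\in(1,\infty)$.
- **HDA.2** The eigenvalues $\lambda_1,\dots,\lambda_P$ of $\Sigma$ lie in the support $K$ of a distribution $H$. Their empirical distribution function is uniformly within $O(N^{-c_0})$ of that of $H$, for some $c_0>0$.
- **HDA.3** The set $K\subset(0,\infty)$ is a finite union of points and compact intervals, and $H(J)\ge c|J|^2$ for every interval $J\subset K$.

Examples include $\Sigma=\mathrm I$, equally spaced eigenvalues, and the autoregressive covariance $\Sigma_{jl}=\varrho^{|j-l|}$ with $0<\varrho<1$.

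Fix $\tau>0$. A *coupling* is a law $\pi$ for $(\phi,b)$ whose two marginals are the ridge prior $\operatorname{Normal}(0,\tau^2P^{-1}\mathrm I)$. The pair $(\phi,b)$ is drawn from $\pi$ independently of the covariates and errors.

Let $\Theta_N(k)$ consist of all $\theta=(\gamma,\sigma,\Sigma,\pi)$ such that $|\gamma|\le1$, $1\le\sigma\le2$, $\Sigma$ has the given eigenvalues, and the mutual information of $\phi$ and $b$ under $\pi$ is at most $k$. The eigenvectors of $\Sigma$ are unknown. Ignorability corresponds to $\Theta_N(0)$, while $\Theta_N(\infty)$ allows every coupling. Proofs are in the Supplementary Material.

## 2 The Price of Prior Dependence

For $w\in\mathbb C$ define
$$q(w)=r\int\frac{t^2}{|t-w|^2}\,H(dt),\qquad \Omega=\{w:q(w)>1\}.$$
The set $\Omega$ is bounded and open. It contains $K$, and it contains $0$ because $q(0)=r>1$. Define
$$\alpha=\alpha(H,r)=\Pr(\text{planar Brownian motion from }0\text{ leaves }\Omega\text{ before hitting }K),$$
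and put
$$\psi_N(k)=\sqrt{k^{1-\alpha}/N}.$$
Let $\Pr_0$ be the law of the data when $\gamma=0$, $\sigma=1$, ignorability holds, and the eigenvectors of $\Sigma$ are Haar distributed.

**Theorem 1.** *Suppose HDA holds. Let $k=k_N\in\{1,\dots,N\}$ be any sequence and let $\varepsilon>0$.*

*(a) The estimator $\widehat\gamma$ and the interval $I_N(k)$ of Section 4 satisfy*
$$\inf_{\theta\in\Theta_N(k)}\Pr\nolimits_\theta\big\{\gamma\in I_N(k),\ \widehat\gamma\in I_N(k),\ |I_N(k)|\le N^{\varepsilon}\psi_N(k)\big\}\to1 .$$
*When $k=N$, the infimum may be taken over $\Theta_N(\infty)$. The estimator depends only on the data and $K$.*

*(b) For large $N$ there is a distribution on $\Theta_N(k)$ under which $\gamma$ equals a constant $\gamma_N\ge N^{-\varepsilon}\psi_N(k)$, and for which the marginal law of the data is within $o(1)$ of $\Pr_0$ in total variation.*

By (b), every estimator errs by at least $\gamma_N/2$ with probability at least $1/2-o(1)$ somewhere in $\Theta_N(k)$. This holds even if it is given $k$, $\tau$ and all the eigenvalues. So $\psi_N(k)$ is the minimax rate up to $N^{o(1)}$. Abandoning ignorability altogether reduces the effective sample size from $N$ to $N^\alpha$.

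One of the two indistinguishable models is ignorable. This has consequences for every prior, including priors that depend on the data.

**Corollary 1.** *Suppose HDA holds, and let $J_N$ be any interval computed from the data.*

*(a) If $J_N$ has coverage at least $0.95-o(1)$ uniformly on $\Theta_N(k)$, then $\Pr_0\{|J_N|\ge N^{-\varepsilon}\psi_N(k)\}\ge0.9-o(1)$ for every $\varepsilon>0$.*

*(b) Suppose $\alpha<1$ and $\Pr_0\{J_N\subset[-N^{-1/2+\varepsilon},N^{-1/2+\varepsilon}]\}\to1$ for every $\varepsilon>0$. Then, for each $s\in(0,1]$, the worst-case coverage of $J_N$ on $\Theta_N(N^s)$ tends to zero.*

### 2.1 The Role of the Spectrum

**Proposition 1.** *Under HDA we have $\alpha>0$. If $K$ is finite then $\alpha=1$, and if $K$ has no isolated points then $\alpha<1$. If $K=[\kappa_0,\kappa_1]$ with $\kappa_0<\kappa_1$, then as $r\to\infty$ with $H$ fixed,*
$$\alpha=\frac{2}{\log r+O(1)}\,\log\frac{\sqrt{\kappa_1}+\sqrt{\kappa_0}}{\sqrt{\kappa_1}-\sqrt{\kappa_0}} .$$

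For autoregressive covariates this gives $\alpha\sim2\log(1/\varrho)/\log r$.

Linero (2021) found $\Sigma=\mathrm I$ to be an unfavorable case for the ignorable ridge estimator. For the best estimator it is a favorable case, since $\alpha=1$ and prior dependence costs nothing in the exponent. Any amount of autoregressive correlation makes the cost polynomial.

## 3 Which Dependence Is Visible in the Data

Write $\Sigma=O\operatorname{diag}(\lambda)O^\top$. For $f\in(-1,1)^P$, let $\pi_f$ be the Gaussian coupling under which the pairs $\{(O^\top\phi)_j,(O^\top b)_j\}$ are independent with correlations $f_j$. Its mutual information is $-\frac12\sum_j\log(1-f_j^2)$. Up to scaling, constant $f$ gives the direct prior of Linero (2021). A general $f$ lets the strength of confounding vary across principal components.

Take a singular value decomposition $\boldsymbol X=\sum_{i=1}^N\sqrt{Nx_i}\,p_iu_i^\top$ with $x_1\ge\dots\ge x_N$, and put $\eta=P/(N\tau^2)$. Define
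$$a_i=\frac{p_i^\top\boldsymbol A}{\sqrt{1+x_i/\eta}},\qquad e_i=\frac{p_i^\top(\boldsymbol Xb+\epsilon)}{\sqrt{1+x_i/\eta}},\qquad y_i=\gamma a_i+\sigma e_i .$$
Observing the data is the same as observing $(\boldsymbol X,a,y)$.

We also need the Marchenko–Pastur law for the given eigenvalues. Let
$$q_N(w)=\frac1N\sum_j\frac{\lambda_j^2}{|\lambda_j-w|^2},\qquad z_N(w)=w+\frac wN\sum_j\frac{\lambda_j}{w-\lambda_j}.$$
For $z\in\mathbb C_+$, the equation $z=z_N(-1/v)$ has a unique solution $v_N(z)\in\mathbb C_+$. It is the Stieltjes transform of a distribution $F_N$, and it extends continuously to $(0,\infty)$. Define quantiles $\xi_i$ by $F_N([\xi_i,\infty))=(i-\frac12)/N$, and set $w_i=-1/v_N(\xi_i)$. Taking imaginary parts of $z_N(w_i)=\xi_i$ and of $z_N(w_i)/w_i=\xi_i/w_i$ gives
$$q_N(w_i)=1,\qquad \frac1N\sum_j\frac{\lambda_j}{|\lambda_j-w_i|^2}=\frac{\xi_i}{|w_i|^2}.\tag{1}$$

Call $r$ *critical* if the equation $q=1$ has a multiple real root. The function $q$ is proportional to $r$ and strictly convex on each component of $\mathbb R\setminus K$. Hence there are only finitely many critical values, and none when $K$ is an interval.

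**Theorem 2.** *Suppose HDA holds and $r$ is not critical. Fix $\varepsilon>0$, let $O$ be Haar distributed, and use the coupling $\pi_f$. Uniformly over $\max_j|f_j|\le N^{-\varepsilon}$, the law of $(\boldsymbol X,a,e)$ is within $o(1)$ in total variation of the following law. The matrix $\boldsymbol X$ has the same marginal, and the pairs $(a_i,e_i)$ are standard bivariate normal, independent of $\boldsymbol X$ and of each other, with correlations*
$$\rho_i(f)=\frac{|w_i|^2}{N(\xi_i+\eta)}\sum_j\frac{\lambda_jf_j}{|\lambda_j-w_i|^2}.\tag{2}$$

This is an asymptotic equivalence of experiments for the parameter $(\gamma,\sigma,f)$. The kernel in (2) is the one that Ledoit and Péché (2011) found for averaged eigenvector overlaps. Theorem 2 says that no statistic can extract anything else about $f$.

If $\rho_i(f)$ is constant in $i$, it is confounded with $\gamma$. To make it nearly constant, we use a quadrature rule that evaluates an analytic function at zero from its values at the eigenvalues. Write $\Omega_\zeta=\{q>1+\zeta\}$.

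**Proposition 2.** *Suppose HDA holds and let $\varepsilon>0$. There is $\zeta\in(0,r-1)$ such that the following holds for all large $N$ and all $1\le k\le N$. With $\Lambda=N^\varepsilon k^{\alpha/2}$, there are real weights $|m_j|\le\Lambda/N$ such that*
$$\Big|h(0)-\sum_jm_jh(\lambda_j)\Big|\le\Lambda k^{-1/2}\sup_{\Omega_\zeta}|h|$$
*for every bounded analytic function $h$ on $\Omega_\zeta$ that is real on the real axis.*

The coupling behind Theorem 1(b) takes $f_j$ proportional to $1+N\eta m_j/\lambda_j$. Obtaining a lower bound by duality follows Donoho and Liu (1991). Polyanskiy and Wu (2019) combine such duality with complex analysis in mixture models.

## 4 Correcting for Unknown Dependence

For $z\in\mathbb C_+$ let
$$R(z)=(S-z)^{-1},\qquad \widehat v(z)=N^{-1}\operatorname{tr}R(z),\qquad \widehat w(z)=-1/\widehat v(z).$$
The ignorable ridge estimator with penalty $\lambda$ solves $\boldsymbol A^\top R(-\lambda)(\boldsymbol Y-\gamma\boldsymbol A)=0$. We use this estimating function at many complex penalties at once. Put
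$$G_{\phi\beta}(w)=\phi^\top\Sigma(\Sigma-w)^{-1}\beta,\qquad \mathcal Z_N=\{z:|z|\le\log N,\ \operatorname{Im}z\ge1/\log N\}.$$

**Proposition 3.** *Let $\phi$ and $\beta$ be fixed vectors of bounded norm, let $\sigma\le2$, and let $\Sigma$ have spectrum in $K$. Uniformly in $z\in\mathcal Z_N$, both*
$$N^{-1}\boldsymbol A^\top R\,(\boldsymbol Y-\gamma\boldsymbol A)-G_{\phi\beta}(\widehat w)\qquad\text{and}\qquad N^{-1}\boldsymbol A^\top R\boldsymbol A-G_{\phi\phi}(\widehat w)+1/\widehat w$$
*have second absolute moment $O\{(\log N)^C/N\}$.*

At the true $\gamma$, the estimating function is therefore close to the Stieltjes transform of a signed measure on $K$, evaluated at $\widehat w$. A wrong value of $\gamma$ adds a pole at $w=0$. In the limit, $\widehat w$ takes values only outside $\Omega$, so the pole must be detected from there. This is the origin of $\alpha$.

For a finite signed measure $\mu$ on $K$, write $G_\mu(w)=\int(t-w)^{-1}\mu(dt)$. Let
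$$L_N=e^{\sqrt{\log N}},\qquad \mathcal W_N=\{w:|w|\le\log N,\ \operatorname{dist}(w,K)\ge1/\log N\}.$$
Define $I_N(k)$ as the set of $\gamma'\in[-1,1]$ for which some $\mu$ satisfies
$$\big\|N^{-1}\boldsymbol A^\top R\,(\boldsymbol Y-\gamma'\boldsymbol A)-G_\mu\circ\widehat w\big\|_{L^2(\mathcal Z_N)}<\frac{L_N}{\sqrt N},\qquad \|G_\mu\|_{L^2(\mathcal W_N)}<L_N\sqrt{\frac kN}.\tag{3}$$
The norms are taken with respect to area. Fitting a measure through the Marchenko–Pastur equation at complex arguments is an idea of El Karoui (2008).

The constraints are convex in $(\gamma',\mu)$, so $I_N(k)$ is an interval, and it increases with $k$. We let $\widehat\gamma$ be the midpoint of the first nonempty interval among $I_N(1),\dots,I_N(N)$, and set $\widehat\gamma=0$ if all are empty.

## 5 Discussion

When $P>N$ and $\alpha<1$, part of the precision of any root-$N$ posterior for $\gamma$ comes from an assumption about how the two models are coupled. This is true of ignorable priors and equally of priors with a clever covariate, and the data cannot verify the assumption. Theorem 1 gives the scale for a sensitivity analysis: protection against $k$ nats of dependence requires widening the interval by about $k^{(1-\alpha)/2}$, and that widening is enough when the interval is suitably centered.

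The results determine exponents, not constants or logarithmic factors, and (3) is not tuned for small samples. We have not constructed a single prior whose posterior attains the rate. Binary treatments and spectra that accumulate at zero, as they do for Gaussian process priors, remain open.

# Supplementary Material

## S.1 Preliminaries and Proof of Proposition 1

**Properties of $q$.** If $w\in K$, then either $w$ is an atom of $H$ or $H([w-\ell,w+\ell])\ge c\ell^2$ for small $\ell$. In both cases $q(w)=\infty$. Since $q$ is lower semicontinuous, and continuous off $K$, it is a continuous map into $(0,\infty]$. It vanishes at infinity and decreases strictly in $|\operatorname{Im}w|$. For $0\le\zeta<r-1$, the set $\Omega_\zeta$ is bounded and open and contains $K\cup\{0\}$.

If $w^{(N)}\to w$, then truncating the integrand and using weak convergence gives $\liminf q_N(w^{(N)})\ge q(w)$. By compactness, for each $\zeta>0$ and all large $N$,
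$$\operatorname{dist}(\{q_N\le1\},\Omega_\zeta)\ge c.\tag{S.1}$$

**The two-constants theorem.** We use the following result (Ransford, 1995, Theorem 4.3.7). Let $h$ be analytic with $|h|\le M$ on a bounded open set $U\ni0$. Suppose $\limsup|h|\le m\le M$ at each point of a Borel set $\Gamma\subset\partial U$. If $p$ is the probability that Brownian motion from $0$ exits $U$ through $\Gamma$, then
$$|h(0)|\le m^pM^{1-p}.\tag{S.2}$$

**Two approximations to $\alpha$.** Let $T_\zeta$ be the exit time from $\Omega_\zeta$ and $T_K$ the hitting time of $K$. Put $\alpha_\zeta^+=\Pr(T_\zeta<T_K)$. Also let
$$\Gamma_\zeta=\{q\le1-\zeta,\ |\operatorname{Im}w|\ge\zeta,\ |w|\le1/\zeta\},\qquad U_\zeta=\{\operatorname{dist}(w,K)>\zeta,\ |w|<2/\zeta\}\setminus\Gamma_\zeta,$$
and let $\alpha^-_\zeta$ be the probability of exiting $U_\zeta$ through $\Gamma_\zeta$. We claim that
$$\lim_{\zeta\downarrow0}\alpha_\zeta^+=\alpha,\qquad\liminf_{\zeta\downarrow0}\alpha^-_\zeta\ge\alpha.\tag{S.3}$$
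The first statement holds because $T_\zeta\uparrow T_0$ by continuity of $q$, and $T_0\ne T_K$.

For the second, consider the event $T_0<T_K$. The open vertical ray that starts at the exit point and points away from the real axis lies in $\{q<1\}\setminus\mathbb R$. Planar Brownian motion started at the end of a ray hits the ray immediately. So, almost surely on this event, the path reaches $\{q<1\}\setminus\mathbb R$ before $T_K$. This portion of the path is compact and misses $K$. Hence the path exits $U_\zeta$ through $\Gamma_\zeta$ for all small $\zeta$, and Fatou's lemma proves the claim.

**Proof of Proposition 1.** With positive probability the path leaves $\Omega$ while staying close to the negative real axis, so $\alpha>0$. Finite sets are almost surely never hit, so $\alpha=1$ when $K$ is finite.

The function $q$ increases on $[0,\min K]$, so this segment lies in $\Omega$. If $K$ has no isolated points, the component of $\Omega$ containing $0$ therefore contains a nondegenerate interval of $K$. This interval is hit before $T_0$ with positive probability, so $\alpha<1$.

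Finally, let $g$ be the Green function of $\mathbb C\setminus[\kappa_0,\kappa_1]$ with pole at infinity. It vanishes on $K$, and $g(0)$ is the logarithm displayed in the proposition. On $\partial\Omega$ we have $|w|\asymp\sqrt r$ for large $r$, so $g=\frac12\log r+O(1)$ there. Optional stopping at $T_0\wedge T_K$ gives $g(0)=\alpha\{\frac12\log r+O(1)\}$. ∎

## S.2 Proof of Theorem 2

### S.2.1 Input from Random Matrix Theory

The support of $F_N$ is a finite union of intervals, whose endpoints are called edges. The edges are the values of $z_N$ at the real roots $w$ of $z_N'(w)=1-q_N(w)=0$, and $v_N=-1/w$ at the corresponding edge (Knowles and Yin, 2017, Lemmas 2.4–2.6). The spectrum is called *regular* if two conditions hold uniformly in large $N$.

1. The edges are bounded away from zero and from each other, and $\min_j|1+\lambda_jv_N|$ is bounded away from zero at each edge.
2. Within the support, the density of $F_N$ is bounded below at any fixed distance from the edges.

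Let $n_i\ge1$ be the rank of $\xi_i$ among the quantiles in its component of the support, counted from the nearer end. Put $d_i=N^{-1/6}n_i^{-1/3}$. The number of components is bounded, so $\sum_id_i^2\le C$.

**Cited result.** *Suppose that HDA.1 holds, that the eigenvalues lie in a fixed compact subset of $(0,\infty)$, and that the spectrum is regular. Let $\varepsilon>0$. Uniformly over deterministic $\Sigma$ with these eigenvalues and deterministic $B$ with $\|B\|\le1$, with probability tending to one we have, for all $i,l\le N$,*
$$\Big|u_i^\top Bu_l-\mathbf 1(i=l)\frac{|w_i|^2}{N\xi_i}\operatorname{tr}\big(B\Sigma|\Sigma-w_i|^{-2}\big)\Big|\le N^\varepsilon\sqrt{d_id_l},\qquad|x_i-\xi_i|\le N^\varepsilon d_i.\tag{S.4}$$

The first bound is equation (2.10a) in Corollary 2.3 of Lin and Pan (2024), written in terms of $w_i$. The second is a weak form of eigenvalue rigidity (Knowles and Yin, 2017; see also Lin and Pan, 2024, Proposition 4.3).

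We check regularity. Off $K$, the functions $q_N$ and $z_N$ converge locally uniformly, with their derivatives, to $q$ and to
$$z_\infty(w)=w+rw\int\frac{t}{w-t}\,H(dt).$$
By (S.1), the roots of $q_N=1$ stay away from $K\cup\{0\}$, and they are bounded. As $r$ is not critical, the real roots of $q_N=1$ converge, one to one, to those of $q=1$. For distinct real roots $w,w'$ of $q=1$,
$$z_\infty(w)=rw^2\int\frac{t\,H(dt)}{(t-w)^2}>0,\qquad\frac{z_\infty(w)-z_\infty(w')}{w-w'}=1-r\int\frac{t^2\,H(dt)}{(t-w)(t-w')}>0,$$
where the last inequality is Cauchy–Schwarz. Since $|1+\lambda_jv_N|=|\lambda_j-w|/|w|$, condition 1 follows.

Now take points $x^{(N)}$ in the support at which the density tends to zero. The points $w^{(N)}=-1/v_N(x^{(N)})$ satisfy $q_N(w^{(N)})=1$, so they are bounded, and their imaginary parts tend to zero. Each limit point is a real root of $q=1$. Hence $x^{(N)}=z_N(w^{(N)})$ approaches the set of edges, which proves condition 2.

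### S.2.2 Random Signs Hide Off-Diagonal Covariance

**Lemma S.1.** *Fix $\varepsilon>0$. Let $M_+$ and $M_-$ be symmetric $N\times N$ matrices with norm at most $N^{-\varepsilon}$. Suppose their $(i,l)$ entries are bounded in absolute value by $\sqrt{\delta_i\delta_l}$, where $\delta_i\ge0$ and $\sum_i\delta_i^2\le N^{-\varepsilon}$. Let $D=\operatorname{diag}(s)$, with $s$ uniform on $\{-1,1\}^N$. Then the mixture over $s$ of*
$$\operatorname{Normal}(0,\mathrm I+DM_+D)\otimes\operatorname{Normal}(0,\mathrm I+DM_-D)$$
*has $\chi^2$ divergence $o(1)$ from $\operatorname{Normal}(0,\mathrm I_{2N})$, uniformly over such matrices.*

*Proof.* Under the standard normal law, the likelihood ratios of $\operatorname{Normal}(0,\mathrm I+B)$ and $\operatorname{Normal}(0,\mathrm I+B')$ have inner product $\det(\mathrm I-BB')^{-1/2}$. The product of two independent sign matrices is again a uniform sign matrix. Therefore
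$$1+\chi^2=\mathbb E\prod_\pm\det\{\mathrm I-(M_\pm D)^2\}^{-1/2}=\mathbb E\exp\Big\{\sum_\pm\sum_{p\ge1}\frac{\operatorname{tr}(M_\pm D)^{2p}}{2p}\Big\}.$$
The terms with $p>p_0=\lceil1/\varepsilon\rceil$ sum to $O(1/N)$. Let $\Phi(s)$ be the sum of the other terms. It suffices to show that $\log\mathbb Ee^\Phi\le o(1)$.

*Second moment.* Expand $\operatorname{tr}(MD)^{2p}$ over index sequences, with $M=M_\pm$. The coefficient of $s_{i_1}\cdots s_{i_{2p}}$ is at most $\delta_{i_1}\cdots\delta_{i_{2p}}$ in absolute value. All mixed moments of the signs are nonnegative, so
$$\mathbb E\{\operatorname{tr}(MD)^{2p}\}^2\le\mathbb E\Big(\sum_i\delta_is_i\Big)^{4p}\le C\Big(\sum_i\delta_i^2\Big)^{2p}.$$
Thus $\mathbb E\Phi^2\to0$. Regard $\Phi$ as a multilinear polynomial, of degree at most $2p_0$, and put $V=\|\nabla\Phi\|^2$. Parseval's identity gives $\mathbb EV\le2p_0\,\mathbb E\Phi^2\to0$.

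*Hessian.* Let $J=\nabla^2\Phi$, which has zero diagonal. Write $s^i$ for $s$ with coordinate $i$ flipped. For $i\ne l$,
$$4s_is_lJ_{il}=\Phi(s)-\Phi(s^i)-\Phi(s^l)+\Phi(s^{il}).$$
Flipping $s_i$ subtracts from $D$ the $i$th coordinate projection times $2s_i$. On expanding the traces, only terms containing both the $i$th and the $l$th projection survive.

Each such term is a bounded multiple of a cyclic product of entries of the symmetric matrices $W_n^\pm=(M_\pm D)^nM_\pm$, $0\le n<2p_0$, with indices in $\{i,l\}$. One factor is an $(i,l)$ entry, another is an $(l,i)$ entry, and the rest are at most one in absolute value. Hence $|J_{il}|\le C\sum_{\pm,n}(W^\pm_n)_{il}^2$. The absolute row sums of $J$ are then at most $CN^{-2\varepsilon}$, so $\|J\|\le CN^{-2\varepsilon}$ for every $s$.

*Exponential moment.* We use a second-order concentration argument in the manner of Götze and Sambale (2020). The exponential Efron–Stein inequality (Boucheron et al., 2003, Theorem 2) gives, for any function $\Psi$ of the signs,
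$$\log\mathbb Ee^{\Psi}\le\mathbb E\Psi+\log\mathbb E\exp\Big[\sum_l\{\Psi(s)-\Psi(s^l)\}_+^2\Big].$$
Taking $\Psi=\Phi$ yields $\log\mathbb Ee^\Phi\le\mathbb E\Phi+\log\mathbb Ee^{4V}$. Next,
$$V(s)-V(s^l)=4s_l(J\nabla\Phi)_l-4\sum_iJ_{il}^2\le4|(J\nabla\Phi)_l|.$$
For large $N$ we have $256\|J\|^2\le2$. Taking $\Psi=4V$ therefore gives
$$\log\mathbb Ee^{4V}\le4\mathbb EV+\log\mathbb Ee^{2V}\le4\mathbb EV+\tfrac12\log\mathbb Ee^{4V}.$$
It follows that $\log\mathbb Ee^\Phi\le\mathbb E\Phi+8\mathbb EV\to0$. ∎

### S.2.3 Completion of the Proof

Let $B_f=O\operatorname{diag}(f)O^\top$. Given $(\boldsymbol X,O)$, the vector $(a,e)$ is centered Gaussian. Both $a$ and $e$ have covariance $\mathrm I$, and their cross-covariance is the symmetric matrix
$$M_{il}=\sqrt{\frac{x_i}{x_i+\eta}}\sqrt{\frac{x_l}{x_l+\eta}}\;u_i^\top B_fu_l .$$
We have $\|M\|\le N^{-\varepsilon}$, and (1) gives $|\rho_i|\le N^{-\varepsilon}$. Apply (S.4) conditionally on $O$, with $B=N^\varepsilon B_f$ and with $\varepsilon/4$ in place of $\varepsilon$. With probability tending to one,
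$$|M_{il}-\mathbf 1(i=l)\rho_i|\le CN^{-3\varepsilon/4}\sqrt{d_id_l}\quad\text{for all }i,l.\tag{S.5}$$

Given $\boldsymbol X$, the density of $O$ with respect to Haar measure is proportional to
$$\exp\big[-\tfrac12\operatorname{tr}\{O\operatorname{diag}(\lambda)^{-1}O^\top\boldsymbol X^\top\boldsymbol X\}\big].$$
For any signs $s$, the orthogonal matrix $Q_s=\mathrm I-2\sum_{i:s_i=-1}u_iu_i^\top$ commutes with $\boldsymbol X^\top\boldsymbol X$. So the map $O\mapsto Q_sO$ preserves this conditional law, and it sends $M$ to $DMD$. We may therefore replace $M$ by $DMD$, with independent uniform signs, without changing the law of $(\boldsymbol X,a,e)$.

Now pass to the coordinates $(a_i\pm e_i)/\sqrt{2(1\pm\rho_i)}$. Under the target law, these are $2N$ independent standard normal variables. Under the actual law, given $(\boldsymbol X,O,s)$, they form two independent Gaussian vectors with covariances $\mathrm I+DM_\pm D$, where
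$$(M_\pm)_{il}=\pm\frac{M_{il}-\mathbf 1(i=l)\rho_i}{\sqrt{(1\pm\rho_i)(1\pm\rho_l)}} .$$
On the event (S.5), Lemma S.1 applies with $\varepsilon/2$ in place of $\varepsilon$ and $\delta_i=CN^{-3\varepsilon/4}d_i$. Averaging over $(\boldsymbol X,O)$ and using convexity of total variation completes the proof. ∎

## S.3 Proof of Proposition 2

If $K$ is finite, then $\alpha=1$ and we may take $m_j=0$. Otherwise let $K'$ be the union of the nondegenerate intervals of $K$. By (S.3), choose $\zeta$ with $\alpha_\zeta^+\le\alpha+\varepsilon$. For $h$ as in the proposition, write
$$M=\sup_{\Omega_\zeta}|h|,\qquad m=\sup_{K'}|h|,\qquad\bar h=N^{-1}\sum_j|h(\lambda_j)|.$$
Brownian motion does not hit $K\setminus K'$. Applying (S.2) on $\Omega_\zeta\setminus K'$ gives
$$|h(0)|\le m^{1-\alpha^+_\zeta}M^{\alpha^+_\zeta}\le k^{\alpha^+_\zeta/2}(m+k^{-1/2}M)\le N^{\varepsilon/2}k^{\alpha/2}(m+k^{-1/2}M).$$

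We next bound $m$. Let $\ell=N^{-\varepsilon'}$ with $\varepsilon'=\min(\varepsilon/5,c_0/3)$, and fix an integer $n\ge1/\varepsilon'$. By HDA.2 and HDA.3, each subinterval of $K'$ of length $\ell$ contains at least $cN\ell^2$ eigenvalues. One of them satisfies $|h(\lambda_j)|\le C\ell^{-2}\bar h$.

Given $t\in K'$, choose $n$ such eigenvalues in the same component of $K'$, at least $\ell$ apart and within $2n\ell$ of $t$. The Lagrange weights at $t$ for these nodes are bounded by a constant, and Cauchy's estimate gives $\sup_{K'}|h^{(n)}|\le CM$. The interpolation formula with remainder yields
$$m\le C\ell^{-2}\bar h+C\ell^nM\le CN^{2\varepsilon/5}\bar h+CM/N.$$
Since $1/N\le k^{-1/2}$, for large $N$ we obtain
$$|h(0)|\le\Lambda(\bar h+k^{-1/2}M).\tag{S.6}$$

Let $\mathcal H$ be the real vector space of admissible functions. Give $\mathbb R^P\times\mathcal H$ the norm
$$\|(u,h)\|=\Lambda\Big(N^{-1}\sum_j|u_j|+k^{-1/2}\sup_{\Omega_\zeta}|h|\Big).$$
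By (S.6), the functional $((h(\lambda_j))_j,h)\mapsto h(0)$ has norm at most one on the subspace where it is defined. Extend it by the Hahn–Banach theorem. The extension has the form $(u,h)\mapsto\sum_jm_ju_j+\mathcal L(h)$, with $|m_j|\le\Lambda/N$ and $|\mathcal L(h)|\le\Lambda k^{-1/2}\sup|h|$. This is the assertion. ∎

## S.4 Proof of Theorem 1(b) and Corollary 1

First suppose that $r$ is not critical. Take $\zeta$, $\Lambda$ and $m_j$ from Proposition 2, and set
$$\delta=N^{-2\varepsilon}\psi_N(k),\qquad f_j=-\delta\Big(1+\frac{N\eta m_j}{\lambda_j}\Big).$$
Then $|f_j|\le C\delta\Lambda=CN^{-\varepsilon}\sqrt{k/N}$. For large $N$, the mutual information of $\pi_f$ is at most $\sum_jf_j^2\le k$, and Theorem 2 applies with $\varepsilon/2$ in place of $\varepsilon$.

Let $h_i(t)=\{(t-w_i)(t-\bar w_i)\}^{-1}$. By (1) and (S.1), the $w_i$ are bounded and stay away from $\Omega_\zeta$. So the $h_i$ are analytic and uniformly bounded on $\Omega_\zeta$. Substitute $f$ into (2), and use (1) and $h_i(0)=|w_i|^{-2}$. This gives
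$$\rho_i(f)+\delta=\frac{\delta\eta|w_i|^2}{\xi_i+\eta}\Big\{h_i(0)-\sum_jm_jh_i(\lambda_j)\Big\}.$$
By Proposition 2,
$$|\rho_i(f)+\delta|\le C\delta\Lambda k^{-1/2}=CN^{-1/2-\varepsilon}.$$
The Kullback–Leibler divergence between the product law with correlations $\rho_i(f)$ and the product law with all correlations $-\delta$ is at most $C\sum_i(\rho_i+\delta)^2\to0$. By Theorem 2, up to $o(1)$ in total variation, the pairs $(a_i,e_i)$ are therefore iid with correlation $-\delta$ and independent of $\boldsymbol X$.

Choose $\sigma=(1-\delta^2)^{-1/2}$ and $\gamma=\gamma_N=\sigma\delta\ge\delta$. Under the law just described, $y_i=\sigma(\delta a_i+e_i)$ is standard normal and independent of $a_i$. This is exactly the law of $(\boldsymbol X,a,y)$ under $\Pr_0$. Since $\varepsilon$ is arbitrary, part (b) follows for non-critical $r$.

If $r$ is critical, apply this construction with $N'=\lceil(1+\zeta)N\rceil$ observations and the same $P$ and $k$, and then discard the extra observations. For small $\zeta>0$, the ratio $r/(1+\zeta)$ exceeds one and is not critical, and its exponent is $\alpha_\zeta^+$. By (S.3), the resulting loss in $\gamma_N$ is an arbitrarily small power of $N$. This proves Theorem 1(b).

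For Corollary 1(a), note that $\Theta_N(0)\subset\Theta_N(k)$. Under $\Pr_0$, each of the events $\{0\in J_N\}$ and $\{\gamma_N\in J_N\}$ then has probability at least $0.95-o(1)$, and together they force $|J_N|\ge\gamma_N$.

For Corollary 1(b), take $k=\lfloor N^s\rfloor$ and $\varepsilon<s(1-\alpha)/4$. Then $\gamma_N>N^{-1/2+\varepsilon}$ for large $N$, so $\Pr_0(\gamma_N\in J_N)\to0$. The same holds under the alternative in Theorem 1(b). ∎

## S.5 Proof of Proposition 3

Write $\lesssim$ for inequality up to a constant times a fixed power of $\log N$. On $\mathcal Z_N$ we have
$$\|R\|\le\frac1{\operatorname{Im}z}\lesssim1,\qquad\frac{\|R\boldsymbol X\|}{\sqrt N}\le\sup_{x\ge0}\frac{\sqrt x}{|x-z|}\le\frac{\sqrt{2|z|}}{\operatorname{Im}z}\lesssim1 .$$
Conditioning on $\boldsymbol X$ shows that each of
$$\nu^\top R\boldsymbol X\beta/N,\qquad \epsilon^\top R\boldsymbol X\phi/N,\qquad \nu^\top R\epsilon/N,\qquad \nu^\top R\nu/N-\widehat v$$
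has second moment $\lesssim1/N$. Since $\widehat v=-1/\widehat w$, it remains to compare
$$T=N^{-1}\phi^\top\boldsymbol X^\top R\boldsymbol X\beta=\phi^\top\beta+z\,\phi^\top(\boldsymbol X^\top\boldsymbol X/N-z)^{-1}\beta$$
with $G_{\phi\beta}(\widehat w)$. The second assertion uses the case $\beta=\phi$.

The two norm bounds also hold for the $P\times P$ resolvent. Differentiating shows that $T$ and $\widehat v$ are Lipschitz in $\boldsymbol X$, for the Frobenius norm, with constants $\lesssim N^{-1/2}$. By the Gaussian Poincaré inequality, both have variance $\lesssim1/N$.

Work in the eigenbasis of $\Sigma$, so that column $j$ of $\boldsymbol X$ is $\sqrt{\lambda_j}\,g_j$ with independent standard normal vectors $g_j$. Let $R_j$ be the resolvent with column $j$ removed, and put $\widehat v_j=g_j^\top R_jg_j/N$. Changing the sign of $g_j$ leaves $R$ unchanged, so the cross terms in $\mathbb ET$ vanish. The Sherman–Morrison formula then gives the first of the identities
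$$\mathbb ET=\sum_j\phi_j\beta_j\,\mathbb E\frac{\lambda_j\widehat v_j}{1+\lambda_j\widehat v_j},\qquad G_{\phi\beta}(\widehat w)=\sum_j\phi_j\beta_j\frac{\lambda_j\widehat v}{1+\lambda_j\widehat v}.$$

Given $R_j$, the variable $\widehat v_j$ has mean $\operatorname{tr}R_j/N$ and variance $\lesssim1/N$. Also $|\operatorname{tr}R_j-\operatorname{tr}R|\le1/\operatorname{Im}z$. So both $\widehat v_j$ and $\widehat v$ are within $\lesssim N^{-1/2}$ of $\mathbb E\widehat v$ in $L^2$.

Each $v\in\{\widehat v_j,\widehat v,\mathbb E\widehat v\}$ satisfies $\operatorname{Im}(zv)\ge0$, and hence $|1+\lambda_jv|\ge\operatorname{Im}z/|z|$. Since $\sum_j|\phi_j\beta_j|\le\|\phi\|\|\beta\|$, it follows that $\mathbb ET-G_{\phi\beta}(\widehat w)$ has second moment $\lesssim1/N$. ∎

## S.6 Proof of Theorem 1(a)

All probability statements below are uniform in $\theta$.

**Coverage.** With probability tending to one, $\|\phi\|^2$ and $\|b\|^2$ are at most $2\tau^2$. In the eigenbasis of $\Sigma$ we have $G_{\phi\beta}=G_\mu$ for $\mu=\sum_j\lambda_j\phi_j\beta_j\delta_{\lambda_j}$, where $\delta_\lambda$ is a point mass. By Proposition 3, Fubini's theorem and Markov's inequality, both errors in that proposition have $L^2(\mathcal Z_N)$ norm below $L_N/\sqrt N$ with probability tending to one. In particular, $(\gamma,\mu)$ satisfies the first constraint in (3).

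For the second constraint, fix $w\in\mathcal W_N$. Under the independent coupling and given $\phi$, the real and imaginary parts of $G_{\phi\beta}(w)$ are centered normal with variance at most
$$s_\phi^2=C\|\phi\|^2(\log N)^2/N.$$
So $\exp\{|G_{\phi\beta}(w)|^2/(8s_\phi^2)\}$ has expectation at most $\sqrt2$ under that coupling. The mutual information of $\pi$ is its Kullback–Leibler divergence from the independent coupling. The Donsker–Varadhan inequality therefore gives
$$\mathbb E_\pi\{|G_{\phi\beta}(w)|^2/s_\phi^2\}\le8(k+\log\sqrt2)\le16k.$$
Integrating over $\mathcal W_N$ and applying Markov's inequality verifies the second constraint with probability tending to one. When $k=N$, it follows for every coupling from the bound $|G_{\phi\beta}(w)|\le C\|\phi\|\|\beta\|\log N$.

Thus $\gamma\in I_N(k)$ with probability tending to one. Since the intervals are nested, $\widehat\gamma\in I_N(k)$ on the same event.

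**The range of $\widehat w$.** By (S.3), fix a small $\zeta$ such that $\alpha'=\alpha_\zeta^-$ is positive and at least $\alpha-\varepsilon$. We have
$$\operatorname{Im}z_\infty(w)=\{1-q(w)\}\operatorname{Im}w.$$
So if $w\in\mathbb C_+$ and $q(w)<1$, then $z_\infty(w)\in\mathbb C_+$, and $-1/w$ is the solution in $\mathbb C_+$ of the limiting Marchenko–Pastur equation at $z_\infty(w)$.

By the Marchenko–Pastur theorem (Silverstein, 1995), $\widehat w\{z_\infty(w)\}\to w$ in probability, locally uniformly on $\{q<1\}\cap\mathbb C_+$. The law of $\widehat w$ depends only on the eigenvalues. By Rouché's theorem, there is a fixed compact set $Z\subset\mathbb C_+$ such that
$$\widehat w(Z)\supset\Gamma_\zeta\cap\mathbb C_+\tag{S.7}$$
with probability tending to one.

**Length.** Work on the intersection of the events above. Let $(\gamma',\mu')$ satisfy (3) with $|\gamma'|\le1$, put $d=\gamma'-\gamma$, and define
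$$g(w)=G_{\phi\beta}(w)-G_{\mu'}(w)-d\,G_{\phi\phi}(w)+d/w,\qquad h(w)=w\,g(w).$$
The function $h$ is analytic off $K$, satisfies $h(\bar w)=\overline{h(w)}$, and has $h(0)=d$.

Since $|d|\le2$, the triangle inequality gives $\|g\circ\widehat w\|_{L^2(\mathcal Z_N)}\le4L_N/\sqrt N$. The function $g\circ\widehat w$ is analytic on $\mathbb C_+$, so the mean value inequality bounds it by $CL_N/\sqrt N$ on $Z$. By (S.7) and symmetry,
$$|h|\le CL_N/\sqrt N\quad\text{on }\Gamma_\zeta .$$
The second constraint in (3), applied to $\mu$ and $\mu'$, and the mean value inequality give
$$|h|\le C\big(L_N\sqrt{k/N}+|d|\big)\quad\text{on }U_\zeta .$$
Applying (S.2), we obtain
$$|d|\le C\big(L_N/\sqrt N\big)^{\alpha'}\big(L_N\sqrt{k/N}+|d|\big)^{1-\alpha'}.$$

If $|d|\le L_N\sqrt{k/N}$, this gives $|d|\le CL_N\sqrt{k^{1-\alpha'}/N}$. Otherwise it gives $|d|\le CL_N/\sqrt N$, which implies the same bound. Since $k\le N$ and $\alpha'\ge\alpha-\varepsilon$,
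$$|I_N(k)|\le CL_NN^{\varepsilon/2}\psi_N(k)\le N^\varepsilon\psi_N(k)$$
for all large $N$. ∎
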